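\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{^{\intercal}}
\newcommand{\avg}[1]{\left\langle #1 \right\rangle}

\title{A Short Consistency Proof for Debiased\\
Continuous-time Nonlinear Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuang and Lin obtained convergence rates for three direct estimators of a
differential equation that is linear in its parameter: least squares,
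bias-corrected least squares, and instrumental variables.
We derive all three rates, under the original hypotheses, from the mean and
variance of one corrected average.
Least squares omits the correction, and instrumental variables is the same
correction applied to two filters at once, up to a fourth-order term.
We also recover the rates of the underlying differentiation filter without
computing it, by comparison with an average of interpolation formulas.

\medskip\noindent\emph{Key words:} system identification
\end{abstract}

\section{Introduction}
Controllers and state estimators are designed from models, and the
coefficients of those models usually have to be learned from sampled, noisy
measurements.

This paper concerns nonlinear autoregressions, in which the top derivative of
the output is an unknown linear combination of known functions of time and of
the lower derivatives.
A \emph{direct method} estimates the derivatives by filtering and then solves
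a linear regression.
State variable filtering \cite{garnier} and SINDy \cite{brunton} work this way.
Because the filtered noise enters the regressors, the Least Squares (LS)
estimator is biased.

Kuang and Lin \cite{KL} quantified this bias and proposed two remedies, the
Bias Corrected (BC) and Instrumental Variables (IV) estimators.
Suppose that $n$ samples are taken at period $h$, and that the filter has
window length $h^{-\alpha}$, bias $O(h^\beta)$, and fluctuation $O(h^\gamma)$.
Their main result \cite[Thms.~11, 12, 15]{KL} is
\begin{equation}
  \label{eq:rate}
  \hat\theta = \theta_0 + O_p(\rho_r),
  \qquad
  \rho_r := h^\beta + n^{-1/2} h^{-\frac12\alpha + \gamma} + h^{r\gamma},
\end{equation}
with $r = 2$ for LS and $r = 3$ for BC and IV.
A companion result \cite[Thm.~18]{KL} supplies a suitable filter.

The original proofs expand each random sum in powers of the noise and then
control the resulting sums one at a time.
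We give a shorter proof, which leaves the sum intact.
Its mean needs one Taylor expansion, and its variance needs only a Lipschitz
bound.
The same estimate serves all three estimators.

Table~\ref{table:proofs} compares the two arguments.
Appendix~\ref{section:related} discusses earlier work and gives the sources of
the classical ideas used here.

\begin{table}[ht]
  \centering\small
  \begin{tabular}{l p{0.46\linewidth} p{0.35\linewidth}}
    Result & Proof in \cite{KL} & Proof here \\\hline
    LS & first-order expansion; blocking of the linear term
       & Lemma~\ref{lem:average}, correction omitted \\
    BC & second-order expansion; separate laws of large numbers for the linear
         term, the quadratic term, and the estimated Hessian
       & Lemma~\ref{lem:average}: one mean, one variance \\
    IV & two further expansions; classification of the sixteen terms of their
         product
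       & Lemma~\ref{lem:average} for the pair of filters \\
    Filter & Lagrange multipliers; Riemann sums; inverse of a perturbed
         Hilbert matrix
       & one explicit feasible filter \\\hline
  \end{tabular}
  \caption{\label{table:proofs}The steps in the two proofs.}
\end{table}

\section{Notation}
We write $|\cdot|$ for the Euclidean or Frobenius norm, and
$\|X\|_q = (\E|X|^q)^{1/q}$.
The integers from $a$ to $b$ form the set $[a\ldots b]$.
Averages over the $n'$ regression times are written
$\avg{a_j} = \frac1{n'}\sum_{j=1}^{n'} a_j$.

Both $a \lesssim b$ and $a = O(b)$ mean that $|a| \le Cb$ for large $n$ and
small $h$, where $C$ does not depend on $n$, $h$, $j$, or the realization of
the noise.
We write $a \asymp b$ if $a \lesssim b \lesssim a$, and $X = O_p(b)$ if $X/b$
is bounded in probability as $(n,h) \to (\infty, 0)$.

Differential operators act entrywise and before evaluation.
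Thus $(1-\B)F(X)$ is the value of the function $F - \B F$ at $X$.

\section{Problem statement}
The setting is that of \cite{KL}.
Along a sequence $(n,h) \to (\infty,0)$, with $T = nh$, a deterministic
trajectory $x : [0,T] \to \R^{\mathsf d_x}$ obeys
\begin{equation}
  \label{eq:model}
  x^{(m)}(t) = \theta_0\T \phi\bigl(x^{(0)}(t), \ldots, x^{(m-1)}(t), t\bigr).
\end{equation}
Here $m \ge 1$, the known map $\phi$ has values in $\R^{\mathsf d_\phi}$, and
the fixed matrix $\theta_0 \in \R^{\mathsf d_\phi \times \mathsf d_x}$ is
unknown.
We observe
\[
  z_i = x(ih) + \epsilon_i, \qquad i \in [1 \ldots n].
\]
The $\epsilon_i$ are independent and centered, with known covariance
$\Sigma_\epsilon$ and uniformly bounded fourth moments.

\begin{assum}[Space regularity]
  \label{assum:space}
  Each $\phi(\cdot,t)$ is $C^3$, and its derivatives of orders one to three
  are $O(1)$, uniformly in $t$.
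\end{assum}

\begin{assum}[Time regularity]
  \label{assum:time}
  For some integer $p > m$, the functions $x^{(0)}, \ldots, x^{(p)}$ exist and
  are $O(1)$ on $[0,T]$.
\end{assum}

\begin{prob}
  Establish \eqref{eq:rate} for the LS, BC, and IV estimators by one argument.
\end{prob}

\section{Solution idea}
The parameter $\theta_0$ can be read off a second moment matrix, and each of
the three methods is a way of estimating that matrix.

\subsection{Regression specification}
Given times $t_1, \ldots, t_{n'} \in [0,T]$, let
$x_j = (x^{(0)}(t_j), \ldots, x^{(m)}(t_j))$.
For a variable $u = (u^{(0)}, \ldots, u^{(m)})$ of the same shape, stack the
regressor and the response:
\[
  \psi_j(u) =
  \begin{pmatrix}
    \phi(u^{(0)}, \ldots, u^{(m-1)}, t_j) \\ u^{(m)}
  \end{pmatrix},
  \qquad
  \begin{pmatrix} \phi_j \\ y_j \end{pmatrix} = \psi_j(x_j).
\]
Then \eqref{eq:model} gives $y_j = \theta_0\T \phi_j$.

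\begin{assum}[Persistency of excitation]
  \label{assum:pe}
  There is a constant $\kappa > 0$ such that, eventually,
  $G := \avg{\phi_j \phi_j\T} \succeq \kappa^2 I$.
\end{assum}

Assumptions~\ref{assum:space}, \ref{assum:time}, and \ref{assum:pe} are in
force from now on.

\subsection{Estimating $x_j$}
A linear filter produces an estimate $\hat x_j$ of $x_j$ from $N$ consecutive
samples.
Estimates whose indices differ by $N$ or more share no data, so they are
independent.

\subsection{Estimating $\theta$: three ways}
Each method forms an estimate $\hat M$ of $\avg{\psi_j(x_j) \psi_j(x_j)\T}$,
partitions it into blocks conforming to $(\phi, y)$, and returns
\begin{equation}
  \label{eq:estimator}
  \hat\theta = \hat M_{11}^{-1} \hat M_{12}.
\end{equation}
(Any value may be returned if $\hat M_{11}$ is singular.)
LS evaluates the product $\psi_j \psi_j\T$ at $\hat x_j$.
BC first corrects this product by a second-order differential operator.
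IV corrects the two factors separately and evaluates them on disjoint data.

\subsection{Contributions}
The estimators and their rates are due to \cite{KL}.
Our contribution is the proof, which uses no result from that paper and keeps
its division into two parts.

\textbf{The regression part}
(\S\S\ref{section:primitives}--\ref{section:iv},
Appendix~\ref{section:proof}) rests on one probabilistic lemma.
It needs only the three derivatives in Assumption~\ref{assum:space}, no upper
bound on the regressors, and no relation between $N$ and $n$ beyond $N \le n$.

\textbf{The filtering part} (\S\ref{section:filtering},
Appendix~\ref{section:details}) treats the full-window filter and the even and
odd filters required by IV in the same construction.

\section{Statistical primitives}
\label{section:primitives}
\begin{defn}
  \label{def:filter}
  Fix $\alpha, \beta, \gamma > 0$ and an integer window length
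  $N \asymp h^{-\alpha}$ with $N \le n$.
  Let $n' = n - N + 1$.\footnote{We index the windows so that each lies inside
  the dataset.}
  Random vectors $X_j$, $j \in [1 \ldots n']$, of fixed dimension are
  \textbf{$(\beta,\gamma)$-consistent} for deterministic vectors $a_j$ if each
  $X_j$ is a function of $z_j, \ldots, z_{j+N-1}$ and
  \[
    |\E X_j - a_j| \lesssim h^\beta \quad \text{(bias)},
    \qquad
    \|X_j - \E X_j\|_4 \lesssim h^\gamma \quad \text{(fluctuation)}.
  \]
  A \textbf{filter scheme} is an $(m+1) \times N$ matrix $D$ together with
  times $t_j$.
  It is $(\beta,\gamma)$-consistent if its outputs
  \[
    \hat x_j^{(d)} = \sum_{k=1}^N D^d_k \, z_{j+k-1},
    \qquad d \in [0 \ldots m],
  \]
  are $(\beta,\gamma)$-consistent for $x_j$.
\end{defn}

The middle term of $\rho_r$ is of order $h^\gamma \sqrt{N/n} \le h^\gamma$, so
$\rho_r \to 0$.
The following lemma is proved in Appendix~\ref{section:proof}.

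\begin{lem}[Corrected averages]
  \label{lem:average}
  Let $X_j$ be $(\beta,\gamma)$-consistent for $a_j$.
  Let $f_j, g_j$ be $C^3$ maps into a fixed Euclidean space, with $O(1)$
  derivatives of orders one to three and
  $\avg{|f_j(a_j)|^2 + |g_j(a_j)|^2} \lesssim 1$.
  Put
  \[
    F_j = f_j g_j\T,
    \qquad
    \B_j = \frac12 \sum_{\mu,\nu} (\Cov X_j)_{\mu\nu} \,
    \partial_\mu \partial_\nu.
  \]
  Then
  \begin{align}
    \bigl\| \avg{(1 - \B_j) F_j(X_j) - F_j(a_j)} \bigr\|_2
      &\lesssim \rho_3, \label{eq:corrected} \\
    \bigl\| \avg{F_j(X_j) - F_j(a_j)} \bigr\|_2
      &\lesssim \rho_2. \label{eq:plain}
  \end{align}
\end{lem}

To apply the lemma, we whiten the regressor and replace the response by the
residual.
This change of coordinates is used only in the analysis.
Define
\[
  L = \begin{pmatrix} G^{-1/2} & 0 \\ -\theta_0\T & I \end{pmatrix},
  \qquad
  \chi_j = L \psi_j,
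  \qquad
  J = \begin{pmatrix} I & 0 \\ 0 & 0 \end{pmatrix}.
\]
Assumption~\ref{assum:pe} gives $L = O(1)$, so the derivatives of $\chi_j$ of
orders one to three are $O(1)$ by Assumption~\ref{assum:space}.
Also $\chi_j(x_j) = (G^{-1/2}\phi_j, 0)$, so
\begin{equation}
  \label{eq:white}
  \avg{\chi_j(x_j) \chi_j(x_j)\T} = J,
  \qquad
  \avg{|\chi_j(x_j)|^2} = \mathsf d_\phi.
\end{equation}
Thus $\chi_j$ is an admissible factor in Lemma~\ref{lem:average}.

\begin{lem}[Normal equations]
  \label{lem:normal}
  Let $\hat\theta$ be given by \eqref{eq:estimator}, and let
  $\Delta = L \hat M L\T - J$.
  If $|\Delta| \le \frac12$, then $\hat M_{11}$ is invertible and
  $|\hat\theta - \theta_0| \le 2|\Delta|/\kappa$.
  Consequently, $\|\Delta\|_2 \lesssim \rho_r$ implies
  $\hat\theta = \theta_0 + O_p(\rho_r)$.
\end{lem}
\begin{proof}
  Block multiplication gives
  \[
    I + \Delta_{11} = G^{-1/2} \hat M_{11} G^{-1/2},
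    \qquad
    \Delta_{12} = G^{-1/2} (\hat M_{12} - \hat M_{11} \theta_0).
  \]
  If $|\Delta| \le \frac12$, the singular values of $I + \Delta_{11}$ are at
  least $\frac12$, and
  $\hat\theta - \theta_0 = G^{-1/2} (I + \Delta_{11})^{-1} \Delta_{12}$.
  This proves the first claim.
  For $0 < \tau \le 1$, Markov's inequality now yields
  \begin{equation}
    \label{eq:tail}
    \mathbb P\bigl(\hat M_{11} \text{ is singular or }
    |\hat\theta - \theta_0| > \tau/\kappa\bigr)
    \le \mathbb P(|\Delta| > \tau/2)
    \le 4 \|\Delta\|_2^2 / \tau^2.
  \end{equation}
  Since $\rho_r \to 0$, we may take $\tau$ to be any fixed multiple of
  $\rho_r$.
\end{proof}

\section{Ordinary least squares}
\label{section:ls}
Let $\hat x_j$ come from a $(\beta,\gamma)$-consistent filter scheme $D$.
The estimator $\hat\theta_{\mathrm{LS}}$ is \eqref{eq:estimator} with
\[
  \hat M = \avg{\psi_j(\hat x_j) \psi_j(\hat x_j)\T}.
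\]

\begin{thm}[LS consistency]
  \label{thm:ls}
  $\hat\theta_{\mathrm{LS}} = \theta_0
  + O_p(h^\beta + n^{-1/2} h^{-\frac12\alpha + \gamma} + h^{2\gamma})$.
\end{thm}
\begin{proof}
  With $F_j = \chi_j \chi_j\T$, we have $L \hat M L\T = \avg{F_j(\hat x_j)}$.
  By \eqref{eq:plain} and \eqref{eq:white}, $\|\Delta\|_2 \lesssim \rho_2$.
  Apply Lemma~\ref{lem:normal}.
\end{proof}

\section{Bias correction}
\label{section:bc}
Let $\ell, \ell'$ index the components of $x$.
Because the $\epsilon_i$ are independent, the operator that
Lemma~\ref{lem:average} attaches to $X_j = \hat x_j$ is
\[
  \B_D = \frac12 \sum_{d,d',\ell,\ell'} \sum_{k=1}^N
  D^d_k D^{d'}_k \, \Sigma_\epsilon^{\ell,\ell'} \,
  \partial_{u^{\ell,(d)}} \partial_{u^{\ell',(d')}},
\]
which is the correction operator of \cite{KL}.
The estimator $\hat\theta_{\mathrm{BC}}$ is \eqref{eq:estimator} with
\[
  \hat M = \avg{(1 - \B_D)[\psi_j \psi_j\T](\hat x_j)}.
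\]

\begin{thm}[BC consistency]
  \label{thm:bc}
  $\hat\theta_{\mathrm{BC}} = \theta_0
  + O_p(h^\beta + n^{-1/2} h^{-\frac12\alpha + \gamma} + h^{3\gamma})$.
\end{thm}
\begin{proof}
  The matrix $L$ does not depend on $u$, so
  $L \hat M L\T = \avg{(1 - \B_D) F_j(\hat x_j)}$ with
  $F_j = \chi_j \chi_j\T$.
  By \eqref{eq:corrected} and \eqref{eq:white}, $\|\Delta\|_2 \lesssim \rho_3$.
  Apply Lemma~\ref{lem:normal}.
\end{proof}

\section{An instrumental variables method}
\label{section:iv}
Take two $(\beta,\gamma)$-consistent filter schemes $D$ and $\tilde D$ that
share $N$ and $t_j$, with outputs $\hat x_j$ and $\tilde x_j$.
Suppose that no column is nonzero in both.
(In \cite{KL}, $D$ uses the even columns and $\tilde D$ the odd ones.)
Put
\[
  \hat\psi_j = (1 - \B_D) \psi_j(\hat x_j),
  \qquad
  \tilde\psi_j = (1 - \B_{\tilde D}) \psi_j(\tilde x_j).
\]
The corrections leave the response $u^{(m)}$ unchanged, because it is linear.
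The estimator $\hat\theta_{\mathrm{IV}}$ of \cite{KL} is therefore
\eqref{eq:estimator} with
\[
  \hat M = \tfrac12
  \avg{\hat\psi_j \tilde\psi_j\T + \tilde\psi_j \hat\psi_j\T}.
\]

\begin{thm}[IV consistency]
  \label{thm:iv}
  $\hat\theta_{\mathrm{IV}} = \theta_0
  + O_p(h^\beta + n^{-1/2} h^{-\frac12\alpha + \gamma} + h^{3\gamma})$.
\end{thm}
\begin{proof}
  The pair $X_j = (\hat x_j, \tilde x_j)$ is $(\beta,\gamma)$-consistent for
  $a_j = (x_j, x_j)$.
  Its halves are independent, so its covariance is block diagonal.
  Hence $\B_j = \B_D + \B_{\tilde D}$, where $\B_D$ acts on the first argument
  and $\B_{\tilde D}$ on the second.
  With $F_j(u,v) = \chi_j(u) \chi_j(v)\T$,
  \[
    L \hat\psi_j \tilde\psi_j\T L\T
    = (1 - \B_j) F_j(X_j)
    + [\B_D \chi_j(\hat x_j)] \, [\B_{\tilde D} \chi_j(\tilde x_j)]\T.
  \]
  Each bracket is $O(h^{2\gamma})$, being a covariance contracted with a
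  bounded Hessian.
  By \eqref{eq:corrected} and \eqref{eq:white}, the average over $j$ differs
  from $J$ by $O(\rho_3 + h^{4\gamma}) = O(\rho_3)$ in $\|\cdot\|_2$.
  Taking symmetric parts gives $\|\Delta\|_2 \lesssim \rho_3$.
  Apply Lemma~\ref{lem:normal}.
\end{proof}

\begin{rem}[Estimated noise covariance]
  Theorems~\ref{thm:bc} and \ref{thm:iv} remain true if a fixed
  $\Sigma_\epsilon \ne 0$ is replaced by an estimate with error
  $O_p(h^\gamma)$.
  Indeed, $|D|^2 \tr \Sigma_\epsilon = \tr \Cov \hat x_j \lesssim h^{2\gamma}$,
  so the coefficients of $\B_D$ change by $O_p(h^{3\gamma})$.
  The same holds for $\tilde D$.
  The first two derivatives of $\chi_j$ are bounded, and
  $\avg{|\chi_j(\hat x_j)| + |\chi_j(\tilde x_j)|} = O_p(1)$.
  Hence $\Delta$ changes by $O_p(h^{3\gamma})$, and the first claim of
  Lemma~\ref{lem:normal} applies.
\end{rem}

\section{Filtering}
\label{section:filtering}
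It remains to supply filters satisfying Def.~\ref{def:filter}.
Choose a real position $i_0 \in [0,N]$ and set $t_j = (j - 1 + i_0)h$.
The $k$th sample of window $j$ is then taken at time $t_j + s_k$, where
$s_k = (k - i_0)h$.

For $S \subseteq [1 \ldots N]$, the \textbf{$p$-accurate filter on $S$} is the
matrix $D$ of least Frobenius norm whose columns vanish outside $S$ and which
satisfies
\begin{equation}
  \label{eq:natural}
  \sum_{k=1}^N D^d_k \, P(s_k) = P^{(d)}(0)
  \qquad
  \text{for } d \in [0 \ldots m] \text{ and all polynomials } P
  \text{ of degree} < p.
\end{equation}
The choice $S = [1 \ldots N]$ is the filter of \cite[Thm.~18]{KL}.
The even and the odd indices give a pair suitable for \S\ref{section:iv}.
Appendix~\ref{section:details} proves the following.

\begin{thm}
  \label{thm:filter}
  Let $\frac{2m}{2m+1} < \alpha < 1$ and $\#S \ge N/3$.
  For small $h$, the $p$-accurate filter on $S$ exists and is
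  $(\beta,\gamma)$-consistent with
  \[
    \beta = (p - m)(1 - \alpha),
    \qquad
    \gamma = \frac{(2m+1)\alpha - 2m}{2}.
  \]
\end{thm}

\section{Example: an oscillator with a trend regressor}
The hypotheses allow unbounded regressors, which is the reason for whitening.
Take $m = 2$, $x(t) = \sin t$, $\phi = (x, t)\T$, $\theta_0 = (-1, 0)\T$, and
$n = h^{-2}$, so that $T \to \infty$.
Use the filters of Theorem~\ref{thm:filter} with $p = 10$ and $\alpha = 9/10$,
for which $\beta = 4/5$ and $\gamma = 1/4$.

Partial sums of $\sin t_j$ and $\cos 2t_j$ are $O(1/h)$.
Hence $G_{11} \to 1/2$ and, by summation by parts, $G_{12} = O(1)$, whereas
$G_{22} \to \infty$.
Assumption~\ref{assum:pe} therefore holds although $G$ is unbounded.
The theorems give an error of $O_p(h^{1/2})$ for LS and $O_p(h^{3/4})$ for BC
and IV.

\section{Conclusion}
The three consistency theorems of \cite{KL} follow from one estimate for a
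corrected average of products.
BC uses this average directly.
LS differs from it by $O_p(h^{2\gamma})$, and IV differs from its two-filter
version by $O(h^{4\gamma})$.
The argument also yields the tail bound \eqref{eq:tail} for each estimator.

\appendix

\section{Related work}
\label{section:related}
\subsection{Bias}
Expansions in a small measurement error variance are classical
\cite{wolter,stefanski,chesher}, as is bias compensation for linear systems
\cite{soderstrom}.
For independent observations, Evdokimov and Zeleneev \cite[\S2.1]{EZ} compute
the mean of a function corrected by its second derivative.
The step labeled ``Mean'' in Appendix~\ref{section:proof} is that calculation,
adapted to a biased filter and a product of unbounded factors.

\subsection{Consistency of direct methods}
The closest work is \cite{KL}, which contains the only earlier proof of
\eqref{eq:rate} known to us.
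Three technical points in that proof are avoided here.
Its Lemmas~6 and 8 assume bounded derivatives but are applied to $\phi\phi\T$,
whose gradient is unbounded already for $\phi(u) = u$.
Its Lemma~8 applies Lemma~6 to a Hessian, which calls for more than three
derivatives.
Its blocking argument takes $n'$ comparable to $n$.

Kuang and Lin also analyze a ridge estimator in \cite{KL23} and, in
\cite{KL25}, a clipped and truncated IV estimator under subgaussian noise.
The latter paper constructs even and odd filters and, like the present one,
separates the bias of each summand from its fluctuation.
It bounds the $L^q$ risk of a different estimator and does not cover
Theorems~\ref{thm:bc} and \ref{thm:iv}.
Weak-form IV estimation for stochastic differential equations is studied in
\cite{waive}.

Our variance bound is the usual one for finitely dependent sequences
\cite{HR}.
Normalizing by the gram matrix is also standard in the analysis of least
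squares; see, e.g., \cite{ziemann}.

\subsection{Differentiation of noisy data}
The $p$-accurate filter is a Savitzky--Golay filter \cite{SG}.
Describing such weights by a minimum norm property, and bounding them by
comparison with other polynomial-reproducing weights, is familiar from moving
least squares \cite{levin,wendland,mirzaei}.
Combining many difference quotients to reduce variance appears in
\cite{brabanter}, and averaging over interlaced subgrids is used for
volatility estimation in \cite{ZMA}.
Appendix~\ref{section:details} combines these ideas.

\section{Proof of Lemma~\ref{lem:average}}
\label{section:proof}
It suffices to treat one matrix entry, so let $f_j$ and $g_j$ be scalar.
We drop the index $j$ until the last step.
Put
\[
  e = X - a, \quad
  \Sigma = \Cov X, \quad
  \delta = h^\beta + h^\gamma, \quad
  w = 1 + |f(a)| + |g(a)|, \quad
  W = w + |e|.
\]
By Def.~\ref{def:filter}, $\|e\|_4 \lesssim \delta \lesssim 1$,
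$\|W\|_4 \lesssim w$, and $|\Sigma| \lesssim h^{2\gamma}$.
On the segment from $a$ to $X$, the Lipschitz functions $f$ and $g$ are $O(W)$.
By the product rule, so are the derivatives of $F = fg$ of orders one to three.
Let
\[
  Y = (1 - \B)F(X) - F(a).
\]

\textbf{Size.}
We have $|F(X) - F(a)| \lesssim W|e|$ and $|\B F(X)| \lesssim W h^{2\gamma}$.
Since $\|We\|_2 \le \|W\|_4 \|e\|_4$,
\begin{equation}
  \label{eq:size}
  \|Y\|_2 \lesssim w\delta,
  \qquad
  \|\B F(X)\|_2 \lesssim w h^{2\gamma}.
\end{equation}

\textbf{Mean.}
Taylor's theorem at $a$, together with
$|\B F(X) - \B F(a)| \lesssim h^{2\gamma} W |e|$, gives
\[
  Y = \nabla F(a)\T e
  + \tfrac12 \tr\bigl[\nabla^2 F(a) \, (e e\T - \Sigma)\bigr]
  + O\bigl(W|e|^3 + h^{2\gamma} W |e|\bigr).
\]
Now $\E e = O(h^\beta)$ and
$\E(e e\T - \Sigma) = (\E e)(\E e)\T = O(h^{2\beta})$.
By H\"older's inequality, the remainder has expectation
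$O(\|W\|_4 \|e\|_4^3 + h^{2\gamma} \|W\|_4 \|e\|_4) = O(w\delta^3)$.
Therefore
\begin{equation}
  \label{eq:mean}
  |\E Y| \lesssim w (h^\beta + \delta^3) \lesssim w (h^\beta + h^{3\gamma}).
\end{equation}

\textbf{Averaging.}
If $|i - j| \ge N$, then $Y_i$ and $Y_j$ are independent.
Otherwise we use $\Cov(Y_i, Y_j) \le \frac12 (\E Y_i^2 + \E Y_j^2)$.
For each $j$, the second case occurs for at most $\min(2N, n')$ indices $i$,
and $\min(2N, n') \le 3Nn'/n$ because $n \le n' + N$.
Hence
\[
  \Var \avg{Y_j} \le \frac{3N}{n} \avg{\E Y_j^2}.
\]
By hypothesis, $\avg{w_j} \le \avg{w_j^2} \lesssim 1$.
Using \eqref{eq:size}, \eqref{eq:mean}, and $N \le n$, we obtain
\[
  \|\avg{Y_j}\|_2
  \le \avg{|\E Y_j|} + \sqrt{\Var \avg{Y_j}}
  \lesssim h^\beta + h^{3\gamma} + (h^\beta + h^\gamma) \sqrt{N/n}
  \lesssim \rho_3.
\]
This is \eqref{eq:corrected}.
By \eqref{eq:size}, adding back $\avg{\B_j F_j(X_j)}$ costs $O(h^{2\gamma})$,
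which gives \eqref{eq:plain}. \qed

\section{Filtering details}
\label{section:details}
We prove Theorem~\ref{thm:filter}.
The feasible matrices form an affine set.
Exhibiting one of them therefore shows that the minimizer $D$ exists and also
bounds its norm.

\textbf{A feasible filter.}
Let $Q = \lfloor \#S / p \rfloor$, so that $Q \asymp N$ for small $h$.
Deal the first $pQ$ elements of $S$, in increasing order, cyclically into $Q$
groups.
Each group has $p$ elements, any two of which differ by at least $Q$.
For $k$ in a group $A$, let
\[
  \Lambda_k(s) = \prod_{k' \in A \setminus \{k\}}
  \frac{s - s_{k'}}{s_k - s_{k'}},
  \qquad
  \check D^d_k = \frac{\Lambda_k^{(d)}(0)}{Q},
\]
and let the remaining columns of $\check D$ be zero.
If $\deg P < p$, Lagrange interpolation gives
$P = \sum_{k \in A} P(s_k) \Lambda_k$ for every group $A$.
Differentiating at $0$ and averaging over the groups shows that $\check D$
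satisfies \eqref{eq:natural}.

Each of the $p - 1$ affine factors of $\Lambda_k$ has magnitude at most $N/Q$
at $0$ and slope of magnitude at most $1/(Qh)$.
By the product rule, $|\check D^d_k| \lesssim N^{-1} (Nh)^{-d}$.
Since $Nh \asymp h^{1-\alpha} \to 0$,
\begin{equation}
  \label{eq:Dnorm}
  |D| \le |\check D| \lesssim N^{-1/2} (Nh)^{-m} \asymp h^\gamma.
\end{equation}

\textbf{Bias.}
By \eqref{eq:natural}, $D$ is exact on the Taylor polynomial of $x$ of degree
$p - 1$ at $t_j$.
By Assumption~\ref{assum:time}, the remainder is $O((Nh)^p)$ at each of the
$N$ samples.
The Cauchy--Schwarz inequality and \eqref{eq:Dnorm} give
\[
  |\E \hat x_j - x_j|
  \lesssim |D| \sqrt N \, (Nh)^p
  \lesssim (Nh)^{p-m} \asymp h^\beta.
\]

\textbf{Fluctuation.}
A coordinate of $\hat x_j - \E \hat x_j$ has the form $\sum_k D^d_k \xi_k$,
where the $\xi_k$ are independent and centered with bounded fourth moments.
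In its fourth power, every term in which some index occurs exactly once has
mean zero.
Thus
\[
  \E \Bigl( \sum_k D^d_k \xi_k \Bigr)^4
  \le 3 \Bigl( \max_k \E \xi_k^4 \Bigr) \Bigl( \sum_k (D^d_k)^2 \Bigr)^2
  \lesssim |D|^4 \lesssim h^{4\gamma}.
\]
Finally, $\frac{2m}{2m+1} < \alpha < 1$ makes both $\beta$ and $\gamma$
positive. \qed

\begin{thebibliography}{99}

\bibitem{brunton}
S.~L. Brunton, J.~L. Proctor, and J.~N. Kutz.
Discovering governing equations from data by sparse identification of
nonlinear dynamical systems.
\emph{Proc. Natl. Acad. Sci. USA}, 113:3932--3937, 2016.

\bibitem{chesher}
A.~Chesher.
The effect of measurement error.
\emph{Biometrika}, 78:451--462, 1991.

\bibitem{brabanter}
K.~De~Brabanter, J.~De~Brabanter, B.~De~Moor, and I.~Gijbels.
Derivative estimation with local polynomial fitting.
\emph{J. Mach. Learn. Res.}, 14:281--301, 2013.

\bibitem{EZ}
K.~S. Evdokimov and A.~Zeleneev.
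Simple estimation of semiparametric models with measurement errors.
arXiv:2306.14311, version of November 2026.

\bibitem{garnier}
H.~Garnier and L.~Wang, editors.
\emph{Identification of Continuous-time Models from Sampled Data}.
Springer, 2008.

\bibitem{HR}
W.~Hoeffding and H.~Robbins.
The central limit theorem for dependent random variables.
\emph{Duke Math. J.}, 15:773--780, 1948.

\bibitem{KL23}
S.~Kuang and X.~Lin.
Estimation sample complexity of a class of nonlinear continuous-time systems.
arXiv:2312.05382, 2023.

\bibitem{KL}
S.~Kuang and X.~Lin.
Debiasing continuous-time nonlinear autoregressions.
arXiv:2504.05525, 2025.

\bibitem{KL25}
S.~Kuang and X.~Lin.
Instrumental variables system identification with $L^p$ consistency.
arXiv:2511.09024, 2025.

\bibitem{levin}
D.~Levin.
The approximation power of moving least-squares.
\emph{Math. Comp.}, 67:1517--1531, 1998.

\bibitem{mirzaei}
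D.~Mirzaei, R.~Schaback, and M.~Dehghan.
On generalized moving least squares and diffuse derivatives.
\emph{IMA J. Numer. Anal.}, 32:983--1000, 2012.

\bibitem{waive}
H.~Ruzayqat, D.~M. Bortz, and V.~Duki\'c.
WAIVE-SDE: Weak-form asymptotically-unbiased instrumental-variable estimation
for SDEs.
arXiv:2611.23951, 2026.

\bibitem{SG}
A.~Savitzky and M.~J.~E. Golay.
Smoothing and differentiation of data by simplified least squares procedures.
\emph{Anal. Chem.}, 36:1627--1639, 1964.

\bibitem{soderstrom}
T.~S\"oderstr\"om.
\emph{Errors-in-Variables Methods in System Identification}.
Springer, 2018.

\bibitem{stefanski}
L.~A. Stefanski.
The effects of measurement error on parameter estimation.
\emph{Biometrika}, 72:583--592, 1985.

\bibitem{wendland}
H.~Wendland.
Local polynomial reproduction and moving least squares approximation.
\emph{IMA J. Numer. Anal.}, 21:285--300, 2001.

\bibitem{wolter}
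K.~M. Wolter and W.~A. Fuller.
Estimation of nonlinear errors-in-variables models.
\emph{Ann. Statist.}, 10:539--548, 1982.

\bibitem{ZMA}
L.~Zhang, P.~A. Mykland, and Y.~A\"{\i}t-Sahalia.
A tale of two time scales: Determining integrated volatility with noisy
high-frequency data.
\emph{J. Amer. Statist. Assoc.}, 100:1394--1411, 2005.

\bibitem{ziemann}
I.~Ziemann, A.~Tsiamis, B.~Lee, Y.~Jedra, N.~Matni, and G.~J. Pappas.
A tutorial on the non-asymptotic theory of system identification.
arXiv:2309.03873, 2023.

\end{thebibliography}
\end{document}
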